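# The Value of a Slowly Varying Subspace: Minimax Regret of Forward-Only Adaptation

Claude

*Autonomous unpublished manuscript*

## Abstract

Zeroth-order (ZO) methods adapt a model to a data stream using forward passes alone. Their worst-case regret grows with the number of parameters $d$. Recent measurements in test-time adaptation suggest two properties that might remove this cost: the Hessian has low rank, and its principal subspace varies slowly. We determine what these properties are worth for convex Lipschitz losses. Suppose that $T$ losses depend on hidden rank-$r$ subspaces with total rotation $V$, and that each loss can be evaluated $k\gtrsim r+\log T$ times. For $D=r(1+V)\le T$, the minimax regret in high dimension is

$$\widetilde\Theta\Big(\sqrt T+\sqrt D\,(T/k)^{1/4}\Big).$$

The upper bound holds for every $d$, and the lower bound holds once $d\gtrsim\sqrt{kT}$. Up to logarithms, forward passes therefore match backpropagation exactly when $D\lesssim\sqrt{kT}$. At constant rank, $O(\log T)$ evaluations per round suffice even if the subspace is replaced $\sqrt T$ times and none of the subspaces can be located. In this regime ZO-SGD has regret $\widetilde\Omega(T^{3/4})$ for every constant learning rate.

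## 1. Introduction

Test-time adaptation (TTA) updates a deployed model on a stream in which each batch is seen once [21]. On small devices, backpropagation (BP) may be unavailable, and the update must be computed from a few loss values. This has a statistical price. With gradients, the regret on $T$ convex Lipschitz losses is of order $\sqrt T$ [26]. With $k\le d$ values per loss, the classical rate is $\sqrt{dT/k}$ [7, 18], which is vacuous when $d\ge kT$.

Zhang et al. [24] observed that the Hessian in TTA stays nearly low rank and that its principal subspace changes slowly. Their method, CAZO, uses a moving average to shape the ZO perturbations. Its convergence bound uses neither observation and grows with $d^2$. This leaves a basic question. *How slowly must the subspace vary for forward passes to be as good as backpropagation?*

Tracking the subspace cannot answer this question in high dimension. Locating one unknown direction takes on the order of $d$ linear measurements, which may exceed the budget of the whole stream. Ignoring the motion is also costly. After $V$ replacements, rank-$r$ subspaces span up to $D=r(1+V)$ dimensions, and the classical rate in that span reaches $\sqrt T$ only when $k\approx D$. We show that about $r+D^2/T$ evaluations per round are enough.

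Our contributions are as follows.

- We give a Multi-Rate Zeroth-Order (MRZO) method with regret $\widetilde O(\sqrt T+\sqrt D(T/k)^{1/4})$ in every dimension. The subspace may rotate or jump at unknown times, and the low-rank structure may be approximate.
- We prove a matching lower bound for all learners, with exact function values and arbitrary adaptive queries. It holds even when the subspace rotates by at most $V/T$ per round. This identifies the critical rotation speed as $\widetilde\Theta(r^{-1}\sqrt{k/T})$.
- We show that ZO-SGD misses the optimal rate by a polynomial factor.

## 2. Related work

### 2.1. Forward-Only Adaptation

FOA [14] adapts prompts by an evolution strategy. HiZOO [25] and CAZO [24] use diagonal curvature estimates, while ASEBO [5] learns an active subspace from past gradient estimates. Ryabchenko et al. [16] exploit subspaces supplied to the learner as hints. Here no hints are given, and the subspace is never recovered.

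### 2.2. Dimension Dependence of ZO Methods

*1) A fixed objective.* Random embeddings exploit a fixed hidden subspace [22]. Effective-rank and Hessian-trace conditions give dimension-free convergence rates [11, 23], recently under pointwise conditions [2, 15]. These results do not price the motion of a subspace along a stream.

*2) A stream of losses.* Multi-point feedback was introduced in [1], with optimal dimension-dependent rates in [7, 18]. Gradients that are sparse in a known basis can be recovered by compressed sensing [3]. Saha et al. [17] obtain the rate $\min\{\sqrt{dT},T^{3/4}\}$ with one-point feedback when each loss factors through a *known* scalar map. The closest model is that of Khosravi and Huo [10], who study linear bandits with a piecewise-constant hidden subspace and estimate that subspace in each segment. To our knowledge, the minimax dependence on the rotation of a hidden subspace was not known for multi-point convex optimization.

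*3) Tools.* We use the least-mean-squares filter and its energy inequality [4], an exponential betting potential of the kind used in unconstrained online learning [12], and the addition of several learners' predictions [6]. Telescoping across scales is familiar from multilevel Monte Carlo [9] and online chaining [8]. The new step is to use betting to bound the weights that a filter places on past gradients. This turns the filter into a variance reduction that works against adversarial losses.

## 3. Preliminaries on Zeroth-Order Online Optimization

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\mathbb B$ for the Euclidean unit ball. The constants $c,C$ and those hidden in $\lesssim$ are universal. Tildes hide powers of $\log T$, and $T\ge2$.

Losses $f_1,\dots,f_T:\mathbb R^d\to\mathbb R$ are fixed in advance. In round $t$, the learner plays $x_t\in\mathbb R^d$ and then obtains the values of $f_t$ at $k$ points of its choice. Its regret is

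$$\mathrm{Reg}_T=\mathbb E\sum_{t=1}^T f_t(x_t)-\min_{x\in\mathbb B}\sum_{t=1}^T f_t(x).$$

As in ZO fine-tuning, the plays are unconstrained. If they were confined to $\mathbb B$, a single unknown linear loss would force linear regret when $d\gg kT$.

In the limit of small perturbations, the random gradient estimator [13] of a gradient $g$ is

$$\hat g=\frac1K\sum_{i=1}^K\langle g,u_i\rangle u_i. \tag{1}$$

ZO-SGD sets $x_{t+1}=x_t-\eta\hat g_t$ with independent standard Gaussian probes $u_i$. Our method uses independent uniform probes in $\{\pm1\}^d$. Then $\hat g$ is unbiased, and for each fixed $a$,

$$\mathbb E\langle a,\hat g-g\rangle^2=\frac1K\sum_{i<l}(a_ig_l+a_lg_i)^2\le\frac{2|a|^2|g|^2}{K}. \tag{2}$$

The variance in any one direction is thus free of $d$. However, the noise accumulates in all directions, and the learner pays for it whenever the subspace turns toward a new one.

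## 4. Methodology

### 4.1. Low Rank and Slow Variation

**Low rank.** Suppose that $f_t$ is twice continuously differentiable and bounded below, and that all its Hessians have range in a subspace $S_t$ with projection $P_t$. Then $(I-P_t)\nabla f_t$ is constant, and boundedness below forces this constant to be zero. So every gradient lies in $S_t$. We use this gradient condition, which also covers nonsmooth losses.

**Slow variation.** We measure one step of rotation by $\delta_t=\|P_{t+1}-P_t\|$. For rank-one Hessians, $\delta_t=\sqrt{1-\rho_t^2}$, where $\rho_t$ is the projection ratio measured in [24].

Together these properties give a regression problem. Let $Q$ be a fixed random matrix with $O(r+\log T)$ columns. The sketch $z_t=Q^\top g_t$ of the gradient can be measured by forward passes. Moreover, $g_t=L_tz_t$ for an unknown matrix $L_t$ that moves by $O(\delta_t)$ per round.

We predict $g_t$ from $z_t$ by a moving-average filter of rate $\alpha$. Summed over time, its predictions weight each gradient by about $\sqrt\alpha$, which scales down the ZO noise by that factor. Its accumulated lag grows like $1/\sqrt\alpha$. In the difference between the filters of rates $\alpha$ and $\alpha/2$, these two factors cancel. MRZO splits the gradient into such differences and assigns a separate learner to each.

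### 4.2. Multi-Rate Zeroth-Order Optimization

We describe MRZO using $k-1$ inner products with $g_t$ per round. Section 7.5 implements them with $k$ function values. For a large constant $C_0$, set

$$m=\lceil C_0(r+\log T)\rceil,\quad B=\Big\lceil\frac T{1+V}\Big\rceil,\quad J=\lceil\log_2B\rceil,\quad K=k-1-m-J,$$

$$\Lambda=\log(24T^4),\qquad Z=\sqrt T+\sqrt D\,(T/k)^{1/4},\qquad \eta=\frac1{\Lambda Z}.$$

We take $k\ge C(r+\log T)$ with $C$ large enough that $K\ge k/2$. The entries of $Q\in\mathbb R^{d\times m}$ are independent and uniform on $\{\pm1/(3\sqrt m)\}$. Time is divided into epochs of $B$ rounds. When discussing one epoch, we number its rounds $1,\dots,B$.

**Filters and bands.** For $1\le j\le J$, let $\alpha_j=2^{-j}$. In each epoch define

$$U_1^j=0,\qquad U_{t+1}^j=U_t^j+\alpha_j(g_t-U_t^jz_t)z_t^\top. \tag{3}$$

Put $p_t^0=g_t$, $p_t^j=U_t^jz_t$ and $p_t^{J+1}=0$. The *bands* of epoch $e$ are

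$$G_e^j=\sum_{t=1}^B(p_t^j-p_t^{j+1}),\qquad 0\le j\le J.$$

They sum to $\sum_tg_t$. Replacing each $g_t$ by $\hat g_t$, while keeping $z_t$, gives computable estimates $\hat G_e^j$. Band $j$ has a slow weight $\theta^j\in\mathbb R^d$, which is frozen during an epoch.

**Fast weights.** Although $U_t^j$ is unknown, the vector $y_t^j=(U_t^j)^\top(\theta^j-\theta^{j-1})$ can be computed exactly from one inner product per round:

$$y_1^j=0,\qquad y_{t+1}^j=y_t^j+\alpha_j\big(\langle g_t,\theta^j-\theta^{j-1}\rangle-\langle z_t,y_t^j\rangle\big)z_t. \tag{4}$$

**Tests.** For each epoch and each $\alpha\in\{\alpha_1,\dots,\alpha_J,0\}$, let

$$\Phi_{s,t}=(I-\alpha z_{s+1}z_{s+1}^\top)\cdots(I-\alpha z_{t-1}z_{t-1}^\top),\qquad R_s=\sum_{t>s}\Phi_{s,t}z_t,\qquad w_s=\alpha\langle z_s,R_s\rangle .$$

The empty product is $I$. The sums run over the rounds of the epoch observed so far, and $R_s,w_s$ are zero until round $s+1$. We monitor the following *tests*:

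$$\frac{w_s}{2\sqrt\alpha}\ \ (1\le s\le B),\qquad \frac{\sqrt\alpha\,R_s}{2\sqrt m}\ \ (0\le s<B),\qquad \frac{R_a-R_b}{3\sqrt{b-a}}\ \ (0\le a<b\le B). \tag{5}$$

For $\alpha=0$ only the third kind is used. The set $\mathcal X$ of all tests has at most $6T^3$ elements.

Each test has the form $X(t)=\sum_{i\le t}M_i^Xz_i$, where the matrix $M_i^X$ is known before round $i$ and is zero outside the test's epoch. Let $q_X(t)=\sum_{i\le t}|M_i^Xz_i|^2$ and $\psi(x)=\cosh|x|$. The *betting term* is

$$y_t^0=-\frac1{|\mathcal X|}\sum_{X\in\mathcal X}e^{-2q_X(t-1)}(M_t^X)^\top\nabla\psi\big(X(t-1)\big). \tag{6}$$

If a test becomes large, this term will have gained enough to pay for all remaining rounds.

**Algorithm 1: MRZO**

1. Draw $Q$ and set $\theta^0=\dots=\theta^J=0$.
2. In round $t$, play $x_t=\theta^0+Q\sum_{j=0}^Jy_t^j$.
3. Measure $z_t$, the $J$ inner products in (4), and $\hat g_t$ from $K$ fresh probes. Update the fast weights, the estimated bands and the tests.
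4. If $|z_t|>1$ or some test has norm above $\Lambda$, stop and play $0$ in all later rounds.
5. At the end of epoch $e$, set $\theta^j\leftarrow\theta^j-\eta\hat G_e^j$ for all $j$, and restart (3) and (4).

The method runs in polynomial time and stores $O(dk\log T)+\mathrm{poly}(T)$ real numbers.

## 5. Regret analysis

**Assumption 1 (Convexity).** Each $f_t$ is convex and $1$-Lipschitz.

**Assumption 2 (Low rank).** There are orthogonal projections $P_t$ of rank at most $r$, and matrices $A_t$ with $\varepsilon_t:=\|A_t\|_F\le1$, such that every subgradient $g$ of $f_t$ satisfies $(I-P_t)g\in A_t\mathbb B$.

**Assumption 3 (Slow variation).** $\sum_{t<T}\delta_t+\sum_{t\le T}\varepsilon_t\le V$.

The matrices $A_t$ allow a small tail of any rank, and exact low rank is the case $A_t=0$. The learner knows $T,r,V$, but not $P_t$ or $A_t$. Throughout, $D=r(1+V)\le T$.

The next three lemmas concern the *derivative model*. In it, $g_t=F_t(x_t)$ for measurable maps $F_t:\mathbb R^d\to\mathbb B$ fixed in advance. Their values satisfy Assumptions 2 and 3 with $V+1$ in place of $V$, and the learner observes exact inner products with $g_t$.

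**Lemma 1 (Sketch).** *Let $L_t=(Q^\top P_t)^+$ and $\tilde A_t=(I-L_tQ^\top)A_t$. There is an event depending only on $Q$, of probability at least $1-4Te^{-cm}$, on which for all $t$*

$$|z_t|\le1,\quad g_t-L_tz_t\in\tilde A_t\mathbb B,\quad \|L_t\|\le4,\quad \|L_{t+1}-L_t\|\le24\delta_t,\quad \|\tilde A_t\|_F\le3\varepsilon_t.$$

We call such a $Q$ *good*. Let $\tau$ be the round after which MRZO stops, with $\tau=T$ if it never does.

**Lemma 2 (Betting).** *If $Q$ is good, every test has norm at most $\Lambda+\frac12$ through round $\tau$, and*

$$\sum_{t\le\tau}\langle z_t,y_t^0\rangle+(T-\tau)\le1.$$

When forming bands and tests in the analysis, we set $g_t,\hat g_t,z_t$ to zero after round $\tau$. Let $\Xi_e^j=\sum_{e'<e}(\hat G_{e'}^j-G_{e'}^j)$ be the accumulated noise of band $j$.

**Lemma 3 (Size and noise of a band).** *For every good $Q$ and every $0\le j\le J$,*

$$\sum_e|G_e^j|^2\lesssim\Lambda^2T,\qquad \mathbb E\Big[\sum_e|\langle G_e^j,\Xi_e^j\rangle|\ \Big|\ Q\Big]\lesssim\Lambda^2\sqrt{mr}\,(1+V)\sqrt{T/k}.$$

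Neither bound depends on $j$ or $d$. Summing over the bands gives the upper bound.

**Theorem 1 (Regret of MRZO).** *Suppose Assumptions 1–3 hold and $k\ge C(r+\log T)$. In every dimension $d$, MRZO can be implemented with $k$ function values per round so that*

$$\mathrm{Reg}_T\le C(\log T)^{5/2}\Big(\sqrt T+\sqrt D\,(T/k)^{1/4}\Big).$$

*The queries of each round can be made in parallel. The bound also holds if the learner is charged the average loss at its queries.*

**Theorem 2 (Matching lower bound).** *Let $k\ge1$ and $d\ge C\sqrt{kT}$. For every randomized learner making $k$ arbitrary adaptive queries per round, there are nonnegative losses satisfying Assumptions 1–3, with $A_t=0$ and $\delta_t\le V/T$ for all $t$, such that*

$$\mathrm{Reg}_T\ge c\Big(\sqrt T+\sqrt D\,(T/k)^{1/4}\Big).$$

In the common range of the two theorems, the BP rate $\widetilde O(\sqrt T)$ is attainable if and only if

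$$r(1+V)=\widetilde O\big(\sqrt{kT}\big).$$

For rank one, a guarantee $\rho_t\ge\rho$ on the projection ratio therefore suffices exactly when $1-\rho^2=\widetilde O(k/T)$. A constant ratio, such as the value near $0.9$ reported in [24], still permits regret of order $T^{3/4}k^{-1/4}$.

ZO-SGD suffers that regret already at the critical amount of rotation.

**Proposition 1 (ZO-SGD is suboptimal).** *Let $k\le cT$ and $d\ge C\sqrt{kT}$. There are losses satisfying Assumptions 1–3, with $r=1$ and $V\lesssim\sqrt{kT}$, on which ZO-SGD has regret at least $cT^{3/4}k^{-1/4}$ for every constant learning rate. Here ZO-SGD starts at $0$ and uses (1) with $k$ Gaussian probes.*

On the same losses, MRZO has regret $\widetilde O(\sqrt T)$ when $k\ge C\log T$. All proofs are in the supplementary material (Sections 7 and 8).

## 6. Conclusion

We determined, up to logarithms, the high-dimensional minimax regret of forward-only adaptation on a slowly varying low-rank subspace. Forward passes match backpropagation until the subspace has swept about $\sqrt{kT}$ directions, and the subspace need not be located. The result assumes convex losses, exact function values, unconstrained plays and a known rotation budget. We make no claim about empirical performance. The minimax rates for $k\ll r+\log T$ and for $D>T$ remain open.

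---

# Supplementary Material

## 7. Regret Analysis of MRZO

Sections 7.1–7.4 work in the derivative model. Let $S_t$ be the range of $P_t$. To complete the last epoch, put $P_t=P_T$ and $A_t=0$ for $t>T$.

### 7.1. Proof of Lemma 1

We use two standard facts.

- An $m\times n$ matrix with independent, centered, isotropic, $O(1)$-subgaussian rows has all singular values within $C(\sqrt n+u)$ of $\sqrt m$, with probability at least $1-2e^{-u^2}$ [20, Theorem 4.6.1].
- Any two matrices of the same size satisfy $\|M^+-N^+\|\le3\max\{\|M^+\|^2,\|N^+\|^2\}\|M-N\|$ [19].

Apply the first fact on $S_t+S_{t+1}$, whose dimension is at most $2r$. With probability at least $1-2e^{-cm}$,

$$\tfrac14|g|\le|Q^\top g|\le\tfrac12|g|\qquad\text{for all }g\in S_t+S_{t+1}. \tag{7}$$

Next suppose $A_t\ne0$, and let $u$ be a uniform sign vector. By the singular value decomposition, $|A_t^\top u|^2/\varepsilon_t^2$ is a convex combination of squares of $O(1)$-subgaussian variables. It has mean one and is $O(1)$-subexponential. Bernstein's inequality over the $m$ columns of $Q$ gives $\|Q^\top A_t\|_F\le\varepsilon_t/2$ with probability at least $1-2e^{-cm}$.

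Intersect these events over $t$. Write $g_t=P_tg_t+A_t\xi_t$ with $|\xi_t|\le1$. Then $|z_t|\le\frac12+\frac12=1$. By (7), $\|L_t\|\le4$ and $L_tQ^\top P_t=P_t$. Hence $g_t-L_tz_t=\tilde A_t\xi_t$, and $\|\tilde A_t\|_F\le\varepsilon_t+4\cdot\varepsilon_t/2$.

Finally, (7) gives $\|Q^\top(P_{t+1}-P_t)\|\le\delta_t/2$. The second fact then gives $\|L_{t+1}-L_t\|\le24\delta_t$. ∎

### 7.2. Proof of Lemma 2

**Every test has $q_X\le1/4$.** Fix an epoch, a rate $\alpha>0$, an index $s$ and a vector $v$. Put $v_t=\Phi_{s,t}^\top v$, so that $v_{t+1}=(I-\alpha z_tz_t^\top)v_t$. Since $\alpha|z_t|^2\le1$,

$$|v_{t+1}|^2\le|v_t|^2-\alpha\langle v_t,z_t\rangle^2.$$

Sum over $t$, and then apply the result to each row of a matrix $M$. This gives

$$\sum_{t>s}\langle v,\Phi_{s,t}z_t\rangle^2\le\frac{|v|^2}\alpha,\qquad \sum_{t>s}|M\Phi_{s,t}z_t|^2\le\frac{\|M\|_F^2}\alpha. \tag{8}$$

Taking $v=\alpha z_s$ shows that the squared increments of $w_s$ sum to at most $\alpha$. Taking $M=I$ shows that those of $R_s$ sum to at most $m/\alpha$.

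The increment of $R_a-R_b$ has norm at most one when $a<t\le b$. For $t>b$ it equals $(\Phi_{a,b+1}-I)\Phi_{b,t}z_t$. Telescoping gives

$$I-\Phi_{a,b+1}=\alpha\sum_{t=a+1}^b(\Phi_{a,t}z_t)z_t^\top.$$

By (8), the matrix with columns $\Phi_{a,t}z_t$ has operator norm at most $\alpha^{-1/2}$. The matrix with columns $z_t$, $a<t\le b$, has Frobenius norm at most $\sqrt{b-a}$. Thus $\|I-\Phi_{a,b+1}\|_F^2\le\alpha(b-a)$.

Applying (8) again, the squared increments after $b$ sum to at most $b-a$. When $\alpha=0$ they vanish. In either case the total for $R_a-R_b$ is at most $2(b-a)$. The normalizations in (5) now give $q_X\le1/4$.

In particular, every increment of a test has norm at most $1/2$. The stopping rule then gives the bound $\Lambda+\frac12$.

**The potential.** We have $|\nabla\psi|\le\psi$ and $\nabla^2\psi\preceq\psi I$. Let $|h|\le1/2$ and put $\ell=\psi(x)+\langle\nabla\psi(x),h\rangle$, so that $\ell\ge\psi(x)/2$. On the segment from $x$ to $x+h$ we have $\psi\le e^{1/2}\psi(x)$. Taylor's theorem gives

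$$\psi(x+h)\le\ell+\psi(x)|h|^2\le\ell\,e^{2|h|^2}.$$

Define $\Psi(t)=|\mathcal X|^{-1}\sum_Xe^{-2q_X(t)}\psi(X(t))$, so that $\Psi(0)=1$. Applying the last inequality with $h=M_t^Xz_t$ and using (6) gives

$$\Psi(t)\le\Psi(t-1)-\langle z_t,y_t^0\rangle.$$

Therefore $\sum_{t\le\tau}\langle z_t,y_t^0\rangle\le1-\Psi(\tau)$. This proves the claim if $\tau=T$. Otherwise some test exceeds $\Lambda$ at time $\tau$, and

$$\Psi(\tau)\ge\frac{e^{-1/2}e^\Lambda}{2\cdot6T^3}\ge T. \qquad ∎$$

### 7.3. Proof of Lemma 3

**A band is a weighted sum of gradients.** Fix an epoch and evaluate all tests at its end. Write $R_s^j,w_s^j$ for the quantities of rate $\alpha_j$, where $\alpha_{J+1}=0$. Also put $R_s^0=0$ and $w_s^0=1$.

Unrolling (3) gives $U_t^j=\alpha_j\sum_{s<t}g_sz_s^\top\Phi_{s,t}$. The definition of $R_s$ gives $R_{s-1}=z_s+(I-\alpha z_sz_s^\top)R_s$. Consequently, for all $0\le j\le J+1$,

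$$\sum_tp_t^j=\sum_sw_s^jg_s,\qquad(1-w_s^j)z_s=R_{s-1}^j-R_s^j.$$

Fix $j\le J$, and put $c_s=w_s^j-w_s^{j+1}$ and $W_s=R_s^{j+1}-R_s^j$. Then

$$G_e^j=\sum_sc_sg_s,\qquad\hat G_e^j=\sum_sc_s\hat g_s,\qquad c_sz_s=W_{s-1}-W_s,\qquad W_B=0. \tag{9}$$

Lemma 2 gives the deterministic bounds

$$|c_s|\lesssim\Lambda2^{-j/2},\qquad|W_s|\lesssim\Lambda\sqrt m\,2^{j/2},\qquad|W_a-W_b|\lesssim\Lambda\sqrt{b-a}. \tag{10}$$

For $j=J$, the middle bound uses $|R_s^{J+1}|=|R_s^{J+1}-R_B^{J+1}|\lesssim\Lambda\sqrt B\le\Lambda2^{J/2}$.

By Lemma 1, $g_s=L_sz_s+\tilde A_s\xi_s$ with $|\xi_s|\le1$. Summation by parts gives, for $a<b$,

$$\sum_{s=a+1}^bc_sL_sz_s=L_{a+1}(W_a-W_b)+\sum_{s=a+1}^{b-1}(L_{s+1}-L_s)(W_s-W_b). \tag{11}$$

Let $v_e=\sum_{s<B}\delta_s+\sum_{s\le B}\varepsilon_s$ be the budget used in epoch $e$. There are at most $V+2$ epochs, so

$$\sum_e(1+v_e)\le3(1+V). \tag{12}$$

**Size.** Cut the epoch greedily into intervals, starting a new one whenever the internal sum of the $\delta_s$ would exceed one. This produces at most $1+v_e$ intervals.

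On an interval of length $n$, Lemma 1 and the last bound in (10) show that (11) has norm $\lesssim\Lambda\sqrt n$. By Cauchy–Schwarz, all the intervals together contribute $\lesssim\Lambda\sqrt{B(1+v_e)}$. The terms $c_s\tilde A_s\xi_s$ contribute $\lesssim\Lambda\sum_s\varepsilon_s\le\Lambda\sqrt{Bv_e}$, because $\varepsilon_s\le1$.

Hence $|G_e^j|^2\lesssim\Lambda^2B(1+v_e)$. The first claim follows from (12) and $B(1+V)\le2T$.

**Noise.** All expectations here are conditional on $Q$. The probes of an epoch affect the plays only through the slow weights of *later* epochs. Thus every $g_s$ and $c_s$ in an epoch, and any stop within it, is determined by $Q$ and the probes of earlier epochs. This holds although $c_s$ depends on later rounds of its own epoch.

It follows that the vectors $c_s(\hat g_s-g_s)$ are martingale differences. By (2), (9) and (10), every matrix $M$ determined by $Q$ satisfies

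$$\mathbb E|M^\top\Xi_e^j|\le\big(\mathbb E|M^\top\Xi_e^j|^2\big)^{1/2}\lesssim\|M\|_F\,\Lambda2^{-j/2}\sqrt{T/k}. \tag{13}$$

Now use (11) with $a=0$ and $b=B$. Writing $\Xi=\Xi_e^j$, the first two bounds in (10) give, pathwise,

$$|\langle G_e^j,\Xi\rangle|\lesssim\Lambda\sqrt m\,2^{j/2}\Big(|L_1^\top\Xi|+\sum_{s<B}|(L_{s+1}-L_s)^\top\Xi|+\sum_{s\le B}|\tilde A_s^\top\Xi|\Big).$$

The matrices on the right are determined by $Q$, because $P_s$ and $A_s$ are fixed in advance. Since each $L_s$ has rank at most $r$, Lemma 1 bounds the sum of their Frobenius norms by $C\sqrt r(1+v_e)$. On applying (13), the powers of $2^j$ cancel:

$$\mathbb E|\langle G_e^j,\Xi_e^j\rangle|\lesssim\Lambda^2\sqrt{mr}\,(1+v_e)\sqrt{T/k}.$$

Summing with (12) proves the second claim. ∎

### 7.4. Regret in the Derivative Model

We show that for each fixed $x^*\in\mathbb B$,

$$\mathbb E\sum_{t=1}^T\langle F_t(x_t),x_t-x^*\rangle\lesssim\Lambda^{5/2}Z. \tag{14}$$

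**Good sketches.** Let $\theta_e^j$ be the slow weights during epoch $e$. For a round $t\le\tau$ of that epoch and $j\ge1$, we have $\langle z_t,y_t^j\rangle=\langle p_t^j,\theta_e^j-\theta_e^{j-1}\rangle$. Hence

$$\langle g_t,x_t-x^*\rangle=\langle z_t,y_t^0\rangle+\sum_{j=0}^J\langle p_t^j-p_t^{j+1},\theta_e^j-x^*\rangle.$$

Each round after $\tau$ contributes at most one to (14). By Lemma 2, the sum in (14) is therefore at most

$$1+\sum_{j=0}^J\sum_e\langle G_e^j,\theta_e^j-x^*\rangle.$$

Write $\theta_e^j=\bar\theta_e^j-\eta\Xi_e^j$, where $\bar\theta_e^j=-\eta\sum_{e'<e}G_{e'}^j$. Telescoping $|\bar\theta_e^j-x^*|^2$ gives

$$\sum_e\langle G_e^j,\theta_e^j-x^*\rangle\le\frac1{2\eta}+\frac\eta2\sum_e|G_e^j|^2+\eta\sum_e|\langle G_e^j,\Xi_e^j\rangle|.$$

Since $m\lesssim r\Lambda$, Lemma 3 bounds the conditional expectation by a constant times

$$\frac1\eta+\eta\Lambda^{5/2}\big(T+D\sqrt{T/k}\big)\lesssim\Lambda^{3/2}Z.$$

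There are $J+1\lesssim\Lambda$ bands, so good sketches contribute $\lesssim\Lambda^{5/2}Z$.

**Bad sketches.** We need a crude bound that is still free of $d$. Fix any $Q$ and consider rounds $t\le\tau$. All earlier rounds have $|z_s|\le1$, and all tests have norm at most $\Lambda$ before round $t$. Thus $\|M_t^X\|\le1$ and $|y_t^0|\le e^\Lambda$. By (9), each current $\theta^j$ is a combination of at most $T$ vectors $\hat g_i$, with coefficients $O(\Lambda)$.

By (2), $\mathbb E|M^\top\hat g_i|\le\sqrt3\|M\|_F$ for every fixed $M$. Also,

$$|\langle g_s,x\rangle|\le|P_sx|+|A_s^\top x|\qquad\text{for every }x.$$

Since $r\le T$, these give $\mathbb E[\mathbf 1_{s\le\tau}|\langle g_s,\theta^j\rangle|\mid Q]\le T^C$. Recursion (4) gives $|y_t^j|\le\sum_{s<t}|\langle g_s,\theta^j-\theta^{j-1}\rangle|$, with the sum taken within the epoch.

Finally, $|z_t|\le\kappa_t:=\|Q^\top P_t\|_F+\|Q^\top A_t\|_F$, and $\mathbb E\kappa_t^2\le r$. Since $x_t=0$ after the stop, for every $t$ we obtain

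$$\mathbb E\big[|\langle F_t(x_t),x_t-x^*\rangle|\ \big|\ Q\big]\le T^C(1+\kappa_t),$$

with $C$ independent of $C_0$. By Cauchy–Schwarz, bad sketches contribute at most $T^{C'}(4Te^{-cm})^{1/2}$ in total. This is at most one when $C_0$ is large, which proves (14).

Since $|\hat g_i|\le d$, the same estimates give a deterministic bound $|x_t|\le H$, with $H$ polynomial in $d$ and $T$.

### 7.5. Proof of Theorem 1

It remains to replace inner products by function values. Let $\gamma=1/(T\sqrt d)$. Independently in each round, draw $\nu_t\sim\mathcal N(0,\gamma^2I)$ and $\zeta_t$ uniform on $\gamma\mathbb B$. Fix a measurable subgradient selection $\partial f_t$, and put

$$F_t(x)=\tfrac12\big(\partial f_t(x+\nu_t)+\zeta_t\big).$$

**The ideal run.** Conditional on all $\nu_t,\zeta_t$, these maps belong to the derivative model. Indeed, they take values in $\mathbb B$ and satisfy Assumption 2 with the matrices $2^{-1/2}[A_t,\ \gamma(I-P_t)]$. These matrices have Frobenius norm at most $\min\{1,\varepsilon_t+1/T\}$.

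By Assumption 1,

$$f_t(x_t)-f_t(x^*)\le2|\nu_t|+2\langle F_t(x_t),x_t-x^*\rangle-\langle\zeta_t,x_t-x^*\rangle.$$

The last term has mean zero, and $\mathbb E|\nu_t|\le1/T$. By (14), MRZO run on the maps $F_t$ has regret $\lesssim\Lambda^{5/2}Z$.

**The simulation.** The $k-1$ directions requested in round $t$ are known before any query, and they are independent of $\nu_t,\zeta_t$. Take an orthonormal basis $(e_i)$ of their span. Evaluate $f_t$ at $x'=x_t+\nu_t$ and at each $x'+he_i$. By convexity, the errors

$$\beta_i=\frac{f_t(x'+he_i)-f_t(x')}h-\langle\partial f_t(x'),e_i\rangle$$

are nonnegative. The smoothed function $x\mapsto\mathbb Ef_t(x+\nu_t)$ has second derivative

$$\gamma^{-2}\,\mathbb E\big[\langle\partial f_t(x+\nu_t),e_i\rangle\langle\nu_t,e_i\rangle\big]\le1/\gamma$$

along $e_i$. Hence $\mathbb E\beta_i\le h/(2\gamma)$.

The learner answers the requests using the vector $F_t(x_t)+\frac12\sum_i\beta_ie_i$, whose inner products with the $e_i$ it knows. This amounts to shifting $\zeta_t$ by $\sum_i\beta_ie_i$, a vector independent of $\zeta_t$. A shift of length $\Delta$ changes the uniform law on $\gamma\mathbb B$ by at most $d\Delta/\gamma$ in total variation. The simulated and ideal runs can therefore be coupled to agree throughout, except with probability at most $Tdkh/(2\gamma^2)$.

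Let the simulation replace any play of norm above $H$ by $0$. This never happens while the runs agree. Their total losses then differ by at most $2TH$. Choosing $h=\gamma^2/(T^2dkH)$, with $H\ge1$, changes the expected regret by at most one.

Finally, every query is within $|\nu_t|+h$ of $x_t$. Charging the average loss at the queries thus adds at most two. ∎

## 8. Lower Bounds

### 8.1. Proof of Theorem 2

It suffices to prove each term separately. For the first, take $f_t(x)=|x^{(1)}-s_t|$, where $x^{(1)}$ is the first coordinate and the $s_t$ are independent uniform signs. The learner's expected loss is at least $T$. The best comparator loses at most $T-|\sum_ts_t|$. This gives regret $\gtrsim\sqrt T$ with a fixed subspace.

For the second term we use many short blocks. The labels of each block have a bias too small to detect within that block. One hidden vector predicts all the biases, but $kT$ queries are too few to learn it.

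**Schedule.** Let

$$S=\max\{1,\lfloor V/8\rfloor\},\qquad M=rS,\qquad n=\max\{1,\lfloor T/(2M)\rfloor\}.$$

Then $cD\le M\le T$ and $Mn\ge T/4$. Use $S$ phases, each consisting of $r$ blocks of $n$ rounds. Separate consecutive phases by $rn$ rounds of zero loss, and give any remaining rounds zero loss. This schedule fits into $T$ rounds.

The losses in each block will depend on one direction. Each phase therefore fits in a subspace of dimension $\min\{r,d\}$. Between phases, rotate the principal vectors of one subspace into those of the next at constant speed. This occurs only when $S\ge2$, and it gives

$$\delta_t\le\frac{\pi}{2rn}\le\frac{2\pi S}T\le\frac VT.$$

**Losses.** Work in the first $N=\lceil C_1\sqrt{kT}\rceil$ coordinates, where $C_1\ge32$ is a large constant. Let $\mu=1/(32\sqrt n)$. Draw $\omega\sim\mathcal N(0,I_N/N)$. For each block $b$, independently draw a uniform sign $\sigma_b$ and $\xi_b\sim\mathcal N(0,I_N)$, and put

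$$a_b=\sigma_b\omega+\xi_b.$$

In block $b$, draw conditionally independent labels $s_t\in\{\pm1\}$ with mean $\sigma_b\mu$. The losses are

$$f_t(x)=\frac1{4\sqrt N}\Big[\big(2\sqrt N-s_t\langle a_b,x\rangle\big)_++\mu\big(|\langle a_b,x\rangle|-1\big)_+\Big].$$

Let $\mathcal G$ be the event that $|\omega|\le2$ and $|a_b|\le2\sqrt N$ for all $b$. On $\mathcal G$ the losses satisfy all the requirements, and $x^*=\omega/2$ belongs to $\mathbb B$. Gaussian concentration gives $\mathbb P(\mathcal G^c)\le(T+1)e^{-cN}$. This is at most $48^{-2}$ for large $C_1$.

For a round $t$ of block $b$, put $p_t=\langle a_b,x_t\rangle$ and $p^*=\langle a_b,x^*\rangle$. Let $\bar p_t$ be $p_t$ clipped to $[-1,1]$, and define

$$Y_t=\sigma_bp^*-(|p^*|-1)_+-\sigma_b\bar p_t.$$

On $\mathcal G$, the argument of the first positive part in $f_t(x^*)$ is nonnegative. Also, $-\sigma_bp_t+(|p_t|-1)_+\ge-\sigma_b\bar p_t$. Averaging over the fresh label $s_t$ gives

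$$\mathbb E\big[\mathbf 1_{\mathcal G}(f_t(x_t)-f_t(x^*))\big]\ge\frac\mu{4\sqrt N}\,\mathbb E[\mathbf 1_{\mathcal G}Y_t]. \tag{15}$$

**The comparator gains.** We have $\mathbb E\sigma_bp^*=\frac12$ and

$$\mathbb E(p^*)^2=\tfrac14\big(\mathbb E|\omega|^4+\mathbb E|\omega|^2\big)\le1.$$

Since $(|p|-1)_+\le p^2/4$, the first two terms of $Y_t$ have total mean at least $1/4$.

**The learner gains little.** Fix a block $b$. Reveal the signs and labels of all earlier blocks. Answer each query $x$ in an earlier block $b'$ with $\langle a_{b'},x\rangle$. This information determines the function values.

Orthonormalize the queries within each earlier block, and multiply the answers by $\sigma_{b'}$. The learner then has at most $kT$ adaptive observations of the form $\langle q_i,\omega\rangle+\mathcal N(0,1)$, with unit vectors $q_i$ and fresh noise. The posterior of $\omega$ before block $b$ is therefore $\mathcal N(\hat\omega,\Gamma)$, where

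$$\Gamma=\Big(NI+\sum_iq_iq_i^\top\Big)^{-1},\qquad\operatorname{tr}\Gamma\ge\frac{N^2}{\operatorname{tr}\Gamma^{-1}}\ge\frac{N^2}{N^2+kT}.$$

It follows that $\mathbb E|\hat\omega|^2=1-\mathbb E\operatorname{tr}\Gamma\le kT/N^2\le C_1^{-2}$.

Now reveal the whole vector $a_b$ and all labels of block $b$. Together with the earlier information and the learner's randomness, they determine $\bar p_t$. Given the earlier information and $\sigma_b$, the vector $a_b$ has law $\mathcal N(\sigma_b\hat\omega,I+\Gamma)$ and is independent of the labels. The Kullback–Leibler divergence between the cases $\sigma_b=1$ and $\sigma_b=-1$ is thus at most $2|\hat\omega|^2+4n\mu^2$.

Since $|\bar p_t|\le1$, Pinsker's and Jensen's inequalities give

$$\mathbb E\,\sigma_b\bar p_t\le\big(\mathbb E|\hat\omega|^2+2n\mu^2\big)^{1/2}\le\frac{\sqrt3}{32}\le\frac1{16}.$$

**Summing the rounds.** We have shown $\mathbb EY_t\ge3/16$. Since $|Y_t|\le2|p^*|+1$, we also have $\mathbb EY_t^2\le9$. Hence

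$$\mathbb E[\mathbf 1_{\mathcal G}Y_t]\ge\tfrac3{16}-3\sqrt{\mathbb P(\mathcal G^c)}\ge\tfrac18.$$

Summing (15) over the $Mn$ active rounds gives at least

$$\frac{Mn\mu}{32\sqrt N}\gtrsim\frac{M\sqrt n}{(kT)^{1/4}}\gtrsim\frac{\sqrt{MT}}{(kT)^{1/4}}\gtrsim\sqrt D\,(T/k)^{1/4}.$$

Some fixed loss sequence in $\mathcal G$ therefore forces this regret. ∎

### 8.2. Proof of Proposition 1

Let $T_0=\lfloor T/2\rfloor$. In the first $T_0$ rounds use the loss $|x^{(1)}-1|$. Divide the remaining rounds into segments of length $n=\lceil c_1\sqrt{T/k}\rceil$, the last possibly shorter. On successive segments use the losses $|x^{(2)}|,|x^{(3)}|,\dots$.

These losses have rank one and total rotation $\lesssim\sqrt{kT}$. The first basis vector has zero loss throughout. By (1), the active coordinate moves by at most $\eta$ per round in expected absolute value. The first $T_0$ rounds therefore cost at least

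$$\sum_{t\le T_0}\big(1-\eta(t-1)\big)_+\gtrsim\min\{T,1/\eta\}.$$

Fix $i\ge2$, and condition on the first $i-1$ coordinates of all probes. This determines all gradients before coordinate $i$ becomes active. At that time, $x^{(i)}$ is conditionally a centered Gaussian with variance at least

$$\frac{\eta^2}{k^2}\sum_{t\le T_0}\sum_{l\le k}\big(u_{t,l}^{(1)}\big)^2.$$

Here we used that the gradients in the first $T_0$ rounds are almost surely plus or minus the first basis vector. The double sum is chi-squared with $kT_0$ degrees of freedom. Hence $\mathbb E|x^{(i)}|\ge c_2\eta\sqrt{T/k}$ at the start of the segment, for a universal $c_2>0$.

Choose $c_1=c_2/2$. Within the segment, the expected movement is at most $(n-1)\eta\le c_1\eta\sqrt{T/k}$. So each of its rounds costs at least $c_1\eta\sqrt{T/k}$. Altogether,

$$\mathrm{Reg}_T\gtrsim\min\{T,1/\eta\}+\eta T^{3/2}k^{-1/2}\gtrsim T^{3/4}k^{-1/4}. \qquad ∎$$
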